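\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\orth}{\mathrm{orth}}
\newcommand{\rng}{\mathrm{Range}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Proof of Linear Convergence for\\
Polynomial-filtered Subspace Extraction}
\author{Claude}
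\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Li, Liu, Wen and Yuan
that the warm-started polynomial-filtered proximal gradient method converges
linearly with a filter of constant degree. Their proof derives two coupled
recursions and studies the spectral radius of the resulting system. We instead
measure the subspace error before the filter is applied, and add to it a fixed
multiple of the distance to the solution set. A three-line computation shows
that this sum contracts at every iteration. The argument is self-contained,
recovers the original threshold and rate, and allows the filter and the step
size to vary. A short proof of their convergence theorem for the filtered
alternating direction method of multipliers is also included.
\end{abstract}

\noindent\textbf{Key words.} Polynomial filter, subspace iteration, warm start,
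proximal gradient method, linear convergence.

\noindent\textbf{AMS subject classifications.} 65F15, 90C22, 90C25

\section{Introduction}
First-order methods for spectral optimization spend most of their time on
eigenvalue decompositions. When only a few eigenvectors matter, one can carry a
subspace along with the iterates and improve it by a single Chebyshev filter
per step. This device was used in electronic structure calculations in
\cite{ZSTC}, and subspace iteration on a changing matrix was analyzed in
\cite{Saad}. Li, Liu, Wen and Yuan \cite{LLWY} built it into the proximal
gradient method (PFPG) and the alternating direction method of multipliers
(PFAM). Their main result \cite[Theorem 7]{LLWY} says that PFPG inherits linear
convergence from the exact method, with a polynomial degree that does not grow
with the iteration count.

Their proof has four stages. The gradient error is bounded with the help of two
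theorems from \cite{GVL}. A recursion for the angle between the computed and the
true eigenspace is derived, using cocoercivity of the residual map
\cite[Lemma 6]{LLWY}. A second recursion is derived for the distance to the
solution set. Finally, the two recursions are written as a $2\times2$ system,
whose spectral radius is required to be less than one. We know of no simpler
proof in the literature.

Similar couplings arise whenever an inner solver is warm started and stopped
early \cite{CL,SV,ZTD}, and weighted sums of inner and outer errors are a
familiar tool there. The closest instance is the work of Zanelli, Tran-Dinh and
Diehl \cite{ZTD} on model predictive control. They also pass through a
$2\times2$ positive system, from which they extract a linear Lyapunov function.

\subsection{Our Contribution}
\begin{enumerate}
\item We prove \cite[Theorem 7]{LLWY} through a single scalar inequality. The
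quantity that contracts is
\[
E_k=\mu\,\dist(x^k,\cX)+\|\sin\Theta(V^k,U^{k-1})\|_2 ,
\]
where $\cX$ is the solution set, $V^k$ is the current eigenspace and $U^{k-1}$ is
the subspace \emph{entering} the filter. For this angle, the weight $\mu$ can be
read off from the exact method alone. The display \eqref{eq:chain} then replaces
both recursions, the $2\times2$ system and its spectral analysis.

\item Neither cocoercivity nor the theorems from \cite{GVL} are invoked. What we
retain from \cite{LLWY} are the elementary estimates \eqref{eq:cheb},
\eqref{eq:filter}, \eqref{eq:err} and \eqref{eq:step}, each proved here in a
few lines.

\item A step left open in the original argument disappears. The $2\times2$
matrices in \cite{LLWY} depend on $k$, and a bound on their individual spectral
radii does not by itself bound their product. For a constant step size this can
be repaired by entrywise majorization. The inequality $E_{k+1}\le\rho E_k$ needs
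no repair, and it covers variable step sizes as well.

\item We shorten the proof of the PFAM result \cite[Theorem 8]{LLWY} by
comparing the method with an exact iteration restarted halfway.
\end{enumerate}

\subsection{Organization}
Section \ref{sec:alg} recalls the two methods, and Section \ref{sec:conv}
contains the proofs. Section \ref{sec:guard} treats subspaces of larger
dimension than the wanted eigenspace. Section \ref{sec:concl} concludes.

\subsection{Notation}
We write $\cS^n$ for the real symmetric matrices of order $n$, $\|\cdot\|_2$ for
the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The
letters $U,V,W$ denote matrices with orthonormal columns, and $\orth(Y)$ is an
orthonormal basis of $\rng(Y)$. For $B\in\cS^n$ we set $\cP_U(B)=UU^TBUU^T$, and
$\cP_+(B)$ is the projection of $B$ onto the positive semi-definite cone. The
proximal map $\prox_{tR}(x)$ of a proper closed convex function $R$ is the
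minimizer of $R(u)+\|u-x\|_2^2/(2t)$; it is nonexpansive.

\section{Polynomial-filtered Methods}\label{sec:alg}
\subsection{The Chebyshev Filter}
Both methods generate matrices $B^k\in\cS^n$, with eigenvalues $\lambda^k_i$,
and update $U^k\in\bR^{n\times p}$ by
\begin{equation}\label{eq:U}
U^k=\orth\big(\pi_k(B^k)^{q_k}U^{k-1}\big),\qquad
\pi_k(t)=T_{d_k}\Big(\frac{2t-a_k-b_k}{b_k-a_k}\Big),\qquad k\ge1 .
\end{equation}
Here $q_k\ge1$ is an integer and $T_d$ is the Chebyshev polynomial of degree
$d$. The wanted eigenvalues are those outside $[a_k,b_k]$. Let $\cI_k$ be their
index set, and let $V^k$ collect their eigenvectors. The relative gap and the
damping factors are
\[
\cG_k=\min_{i\in\cI_k}\frac{|2\lambda_i^k-a_k-b_k|}{b_k-a_k}-1,\qquad
\eta_k=\frac{\max_{i\notin\cI_k}|\pi_k(\lambda_i^k)|}
            {\min_{i\in\cI_k}|\pi_k(\lambda_i^k)|},\qquad
\theta_k=\eta_k^{q_k}.
\]
The angles in \cite{LLWY} are defined between subspaces of equal dimension, so
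the assumptions made there entail $|\cI_k|=p$. We keep this convention until
Section \ref{sec:guard}. Then $\eta_k$ is the ratio in \cite[(3.13)]{LLWY}, with
the filtered eigenvalues taken in modulus, as subspace iteration requires.

\subsection{The PFPG Method}
The problem is
\[
\min_{x\in\bR^m}\ F(x)+R(x),\qquad F(x)=f(\lambda(\cB(x))),\quad
\cB(x)=G+\cA^*(x),
\]
where $G\in\cS^n$, $\cA:\cS^n\to\bR^m$ is linear, $f$ is a smooth symmetric
function of the eigenvalues, and $R$ is proper, closed and convex. As in
\cite[Section 3.2]{LLWY}, the solution set $\cX$ is nonempty and $L$ denotes a
Lipschitz constant of $\nabla F$. The low-rank structure is expressed as follows.

\begin{assumption}\label{a:1}
There is a map $\Phi:\cS^n\to\cS^n$, Lipschitz with constant $L_\Phi$ in the
Frobenius norm, such that $\nabla F(x^k)=\cA(\Phi(\cP_{V^k}(B^k)))$ for all $k$,
where $B^k=\cB(x^k)$.
\end{assumption}

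Given step sizes $0<\tau_k\le\tau$, PFPG alternates \eqref{eq:U} with
\begin{equation}\label{eq:pfpg}
x^{k+1}=\prox_{\tau_kR}\big(x^k-\tau_k\cA(\Phi(\cP_{U^k}(B^k)))\big).
\end{equation}
We denote the exact step from the same point by
$y^k=\prox_{\tau_kR}(x^k-\tau_k\nabla F(x^k))$.

\subsection{The PFAM Method}
For the semi-definite program
$\min\{\langle C,X\rangle:\cA X=b,\ X\succeq0\}$, let $g(X)$ equal
$\langle C,X\rangle$ if $\cA X=b$ and $+\infty$ otherwise. The Douglas--Rachford
operator with parameter $t>0$ is
\[
\cT(Z)=\prox_{tg}(2\cP_+(Z)-Z)-\cP_+(Z)+Z .
\]
PFAM takes $B^k=Z^k$ and alternates \eqref{eq:U} with
\begin{equation}\label{eq:pfam}
Z^{k+1}=\prox_{tg}(2X^k-Z^k)-X^k+Z^k,\qquad X^k=\cP_+(\cP_{U^k}(Z^k)).
\end{equation}

\section{Convergence Analysis}\label{sec:conv}
\subsection{Preliminary}
For $U,V\in\bR^{n\times p}$, the sine of the largest principal angle is
\[
\delta(V,U)=\|\sin\Theta(V,U)\|_2=\sqrt{1-\sigma_{\min}(V^TU)^2}.
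\]
Let $P=UU^T$ and $Q=VV^T$. By Pythagoras' theorem,
$\delta(V,U)=\|(I-Q)P\|_2=\|(I-P)Q\|_2$. Hence every vector $z$ satisfies
\[
\|(P-Q)z\|_2^2=\|P(I-Q)z\|_2^2+\|(I-P)Qz\|_2^2
\le\delta(V,U)^2\big(\|(I-Q)z\|_2^2+\|Qz\|_2^2\big).
\]
Together with $(P-Q)P=(I-Q)P$, this gives the classical identity
$\delta(V,U)=\|P-Q\|_2$. Thus $\delta$ obeys the triangle inequality, and
$PBP-QBQ=(P-Q)BP+QB(P-Q)$ yields
\begin{equation}\label{eq:compress}
\|\cP_U(B)-\cP_V(B)\|_F\le2\|B\|_F\,\delta(V,U).
\end{equation}

The next assumption is made in \cite{LLWY} for both methods.

\begin{assumption}\label{a:2}
There are constants $\gamma<1$ and $l>0$ such that
\begin{enumerate}
\item[(i)] $\delta(V^k,U^{k-1})<\gamma$ for all $k\ge1$;
\item[(ii)] the iterates are bounded, so that $\Lambda:=\sup_k\|B^k\|_F<\infty$;
\item[(iii)] $\cG_k\ge l$ for all $k$.
\end{enumerate}
\end{assumption}

We set $\kappa=1/\sqrt{1-\gamma^2}$. Recall that $|T_d|\le1$ on $[-1,1]$, while
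for $|t|\ge1$ the value $|T_d(t)|=\cosh(d\operatorname{arccosh}|t|)$ is at least
$1$ and at least $\frac12(|t|+\sqrt{t^2-1})^d$. Therefore (iii) implies
\begin{equation}\label{eq:cheb}
\theta_k\le\eta_k\le2(1+\sqrt{2l})^{-d_k}.
\end{equation}
Our only lemma is the usual one-step estimate for the power method; the argument
is the noiseless case of that in \cite[Lemma 2.3]{HP}.

\begin{lemma}\label{lem:filter}
Under Assumption \ref{a:2}, for all $k\ge1$,
\begin{equation}\label{eq:filter}
\delta(V^k,U^k)\le\kappa\theta_k\,\delta(V^k,U^{k-1}).
\end{equation}
\end{lemma}
\begin{proof}
The matrices $M=\pi_k(B^k)^{q_k}$ and $Q=V^k(V^k)^T$ commute. A unit vector
$u\in\rng(U^{k-1})$ has $\|(I-Q)u\|_2\le\delta(V^k,U^{k-1})$ and
$\|Qu\|_2\ge1/\kappa$. Hence $QMu=MQu\ne0$, and
\[
\frac{\|(I-Q)Mu\|_2}{\|Mu\|_2}\le\frac{\|M(I-Q)u\|_2}{\|MQu\|_2}
\le\theta_k\frac{\|(I-Q)u\|_2}{\|Qu\|_2}
\le\kappa\theta_k\,\delta(V^k,U^{k-1}).
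\]
The maximum of the left side over $u$ is $\delta(V^k,U^k)$.
\end{proof}

\subsection{Warm-start analysis for PFPG}
The remaining assumption of \cite{LLWY} limits the motion of the eigenspace.

\begin{assumption}\label{a:3}
There is $c_1>0$ with $\delta(V^{k+1},V^k)\le c_1\|x^{k+1}-x^k\|_2$ for all $k$.
\end{assumption}

Let $c_4$ and $\omega$ be any positive constants such that, for all $k$,
\begin{align}
\|x^{k+1}-y^k\|_2&\le\tau_kc_4\,\delta(V^k,U^k),\label{eq:err}\\
\|y^k-x^k\|_2&\le\omega\,\dist(x^k,\cX).\label{eq:step}
\end{align}
They play the same roles as the constants of these names in \cite{LLWY}, and
they always exist. Indeed, by nonexpansiveness of the proximal map, Assumption
\ref{a:1} and \eqref{eq:compress}, any $c_4\ge2\|\cA\|L_\Phi\Lambda$ works. The
map $x\mapsto\prox_{\tau_kR}(x-\tau_k\nabla F(x))-x$ is $(2+\tau L)$-Lipschitz and
vanishes on $\cX$ by first-order optimality, so $\omega=2+\tau L$ works.

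The main theorem follows. Any rate $\rho$ above the rate $\nu$ of the exact
method can be reached, because the margin $\rho-\nu$ pays for the motion of the
eigenspace.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:1}--\ref{a:3} hold, and let $\nu\in(0,1)$ satisfy
\begin{equation}\label{eq:exact}
\dist(y^k,\cX)\le\nu\,\dist(x^k,\cX)\quad\text{for all }k.
\end{equation}
Fix $\rho\in(\nu,1)$ and put $\mu=c_1\omega/(\rho-\nu)$. If
\begin{equation}\label{eq:cond}
\kappa\theta_k\big(1+(\mu+c_1)\tau_kc_4\big)\le\rho\quad\text{for all }k\ge1,
\end{equation}
then $E_k=\mu\,\dist(x^k,\cX)+\delta(V^k,U^{k-1})$ satisfies
$E_{k+1}\le\rho E_k$ for all $k\ge1$. In particular,
\[
\dist(x^k,\cX)\le\rho^{k-1}\big(\dist(x^1,\cX)+\gamma/\mu\big).
\]
\end{theorem}
\begin{proof}
Write $s=\delta(V^k,U^k)$. Then
\begin{equation}\label{eq:chain}
\begin{aligned}
E_{k+1}&\le\mu\,\dist(x^{k+1},\cX)+c_1\|x^{k+1}-x^k\|_2+s\\
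&\le\mu\,\dist(y^k,\cX)+c_1\|y^k-x^k\|_2+\big(1+(\mu+c_1)\tau_kc_4\big)s\\
&\le(\mu\nu+c_1\omega)\,\dist(x^k,\cX)+\rho\,\delta(V^k,U^{k-1})\;=\;\rho E_k .
\end{aligned}
\end{equation}
The first line is the triangle inequality for $\delta$ and Assumption \ref{a:3}.
The second replaces $x^{k+1}$ by $y^k$, at the cost given by \eqref{eq:err}. In
the third, the first two terms are bounded by \eqref{eq:exact} and
\eqref{eq:step}, and the last by \eqref{eq:filter} and \eqref{eq:cond}. Finally,
$\mu\nu+c_1\omega=\rho\mu$ by the choice of $\mu$.
\end{proof}

By \eqref{eq:cheb}, condition \eqref{eq:cond} holds as soon as
\[
d_k\ \ge\ \frac{\log\big(2\kappa(1+(\mu+c_1)\tau c_4)/\rho\big)}{\log(1+\sqrt{2l})}.
\]
The right side does not depend on $k$, so a constant degree suffices. The chain
\eqref{eq:chain} also shows that $c_1\|x^{k+1}-x^k\|_2\le\rho E_k$. Hence the
iterates themselves converge to a point of $\cX$, with error $O(\rho^k)$.

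In \cite{LLWY} the threshold is written with a square root. It remains to check
that this is a rearrangement of \eqref{eq:cond}. Put
\[
\alpha=\kappa(1+\tau c_1c_4),\qquad \beta=\kappa c_1\omega .
\]
These are the coefficients of the angle and of the distance, respectively, in
the last line of the proof of \cite[Lemma 6]{LLWY}.

\begin{corollary}[{\cite[Theorem 7]{LLWY}}]\label{cor:orig}
Let Assumptions \ref{a:1}--\ref{a:3} and \eqref{eq:exact} hold with
$\tau_k=\tau$, and let $c_2\ge\beta$ and $c_3\ge\alpha$. If, for all $k\ge0$,
\begin{equation}\label{eq:orig}
\frac{\nu+\theta_{k+1}c_3}{2}
+\sqrt{\Big(\frac{\nu+\theta_{k+1}c_3}{2}\Big)^2
+\theta_{k+1}(\tau_kc_2c_4-\nu c_3)}<\rho<1,
\end{equation}
then $\dist(x^k,\cX)=O(\rho^k)$.
\end{corollary}
\begin{proof}
The left side of \eqref{eq:orig} is the larger root of
$\chi(z)=(z-\nu)(z-\theta_{k+1}c_3)-\theta_{k+1}\tau_kc_2c_4$. Since
$\chi(\nu)\le0$, we have $\rho>\nu$. The inequality $\chi(\rho)>0$ then reads
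\begin{equation}\label{eq:lin}
\theta_{k+1}\Big(c_3+\frac{\tau_kc_2c_4}{\rho-\nu}\Big)<\rho .
\end{equation}
As $\kappa(1+(\mu+c_1)\tau c_4)=\alpha+\tau\beta c_4/(\rho-\nu)$, condition
\eqref{eq:cond} follows.
\end{proof}

Three comments relate this to the printed statement.
\begin{itemize}
\item The choice $(c_2,c_3)=(\beta,\alpha)$ is the labeling of the matrix
\cite[(3.19)]{LLWY}, from which \eqref{eq:orig} was computed. The threshold is
thus recovered with no loss. In \cite[Lemma 6]{LLWY} the two labels are
interchanged. That lemma leaves its constants unspecified and stays true when
they are enlarged, so $c_2=c_3=\max\{\alpha,\beta\}$ fits both labelings.
\item The factor printed as $\eta_{k+1}^{q_k}$ is our
$\theta_{k+1}=\eta_{k+1}^{q_{k+1}}$, since the update \cite[(2.13)]{LLWY}
applies that filter $q_{k+1}$ times.
\item The hypothesis \cite[(3.15)]{LLWY} uses $\tau$ and $\tau_k$ for the same
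step. If \eqref{eq:orig} is read with variable steps $\tau_k\le\tau$, take
$c_2=c_3=\alpha+\beta+2\tau\beta c_4/(1-\nu)$. Then \eqref{eq:lin} gives
$\theta_{k+1}c_3<\rho$, so Theorem \ref{thm:main} applies with the rate
$\max\{\rho,(1+\nu)/2\}$.
\end{itemize}

\subsection{Convergence analysis for PFAM}
Rates of the following type are known for general inexact fixed-point iterations
\cite{BCP,DY,LFP}. The proof in \cite{LLWY} follows \cite{DY} and carries the
errors through each inequality. It is quicker to compare with a restarted exact
iteration, a classical device for nonexpansive maps (see, e.g., \cite{Lem}).

We use two standard facts. First, $\cT$ is firmly nonexpansive \cite{LM}:
\begin{equation}\label{eq:firm}
\|\cT(Y)-\cT(Y')\|_F^2+\|(I-\cT)(Y)-(I-\cT)(Y')\|_F^2\le\|Y-Y'\|_F^2 .
\end{equation}
Second, a nonexpansive self-map of a Euclidean space that has a bounded orbit
has a fixed point \cite{BP}.

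\begin{theorem}[{\cite[Theorem 8]{LLWY}}]\label{thm:pfam}
Let Assumption \ref{a:2} hold for PFAM, with $\cI_k$ indexing the positive
eigenvalues of $Z^k$. If $d_k\ge3\log k/\min\{l,1\}$, then
$\|Z^k-\cT(Z^k)\|_F=O(1/\sqrt k)$.
\end{theorem}
\begin{proof}
Since $1+\sqrt{2l}\ge2^{\min\{l,1\}}$ and $3\log2>2$, the bound \eqref{eq:cheb}
gives $\theta_k\le2/k^2$. The maps $\prox_{tg}$ and $\cP_+$ are nonexpansive, and
$\cP_+(Z^k)=\cP_+(\cP_{V^k}(Z^k))$. So \eqref{eq:compress} and \eqref{eq:filter}
give, with $c=12\kappa\Lambda$,
\[
\|Z^{k+1}-\cT(Z^k)\|_F\le3\|X^k-\cP_+(Z^k)\|_F\le6\Lambda\,\delta(V^k,U^k)\le c/k^2 .
\]
As $\cT$ is nonexpansive, these errors at most add up:
\[
\|Z^k-\cT^{k-j}(Z^j)\|_F\le\sum_{i\ge j}c/i^2\le2c/j,\qquad 1\le j\le k .
\]
Taking $j=1$ shows that $\cT$ has a bounded orbit, and hence a fixed point $Z^*$.

Let $w(Y)=\|Y-\cT(Y)\|_F$. By \eqref{eq:firm}, $w$ is $1$-Lipschitz,
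$w(\cT(Y))\le w(Y)$, and $w(Y)^2\le\|Y-Z^*\|_F^2-\|\cT(Y)-Z^*\|_F^2$. Summing
along an exact orbit yields $w(\cT^i(Y))\le\|Y-Z^*\|_F/\sqrt{i+1}$. With
$j=\lceil k/2\rceil$ we obtain
\[
w(Z^k)\le w(\cT^{k-j}(Z^j))+\frac{2c}{j}
\le\big(\Lambda+\|Z^*\|_F\big)\sqrt{\frac2k}+\frac{4c}{k}. \qedhere
\]
\end{proof}

\section{Guard Vectors}\label{sec:guard}
The algorithms in \cite{LLWY} allow $p>|\cI_k|$, although their analysis uses
equal dimensions. This section, which is not needed for the results above,
treats that case. We define $\delta(V,U)=\|(I-UU^T)V\|_2$ for any numbers of
columns. If the filter loses rank, $\orth$ completes the basis to $p$ columns
arbitrarily.

\begin{proposition}
Let $1\le|\cI_k|\le p$. Then Theorem \ref{thm:pfam} remains true. Theorem
\ref{thm:main} remains true provided that
\begin{equation}\label{eq:compat}
\Phi(\cP_W(B^k))=\Phi(\cP_{V^k}(B^k))\quad\text{whenever }
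\rng(W)\supseteq\rng(V^k).
\end{equation}
\end{proposition}
\begin{proof}
We check the three uses of $\delta$. Splitting $V'=VV^TV'+(I-VV^T)V'$ gives the
triangle inequality $\delta(V',U)\le\delta(V,U)+\delta(V',V)$.

Let $V=V^k$ and $U\in\bR^{n\times p}$. By counting dimensions, $\rng(U)$ has an
orthonormal basis $[U_0,N]$ in which $U_0$ has $|\cI_k|$ columns and $V^TN=0$.
Then $\delta(V,U_0)=\delta(V,U)$. For $U=U^{k-1}$, apply Lemma \ref{lem:filter}
to $U_0$. This gives \eqref{eq:filter}, because enlarging the second subspace
cannot increase $\delta$.

For $U=U^k$, put $W=[V,N]$. Then $UU^T-WW^T=U_0U_0^T-VV^T$, so
$\delta(W,U)=\delta(V,U)$. Now \eqref{eq:compress} for the pair $W,U$, together
with \eqref{eq:compat}, gives \eqref{eq:err}. The error bound for PFAM follows
in the same way, since there \eqref{eq:compat} holds with $\Phi=\cP_+$. Indeed,
$\cP_W(Z^k)=\cP_V(Z^k)+\cP_N(Z^k)$, where the two terms have orthogonal ranges
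and the second is negative semi-definite.
\end{proof}

Without a condition such as \eqref{eq:compat}, the PFPG theorem is false for
$p>|\cI_k|$.

\begin{example}
Let $\cB(x)=\mathrm{Diag}(x+2,\,x-1,\,-2)$,
$f(\lambda)=\frac12\sum_i\max(\lambda_i,0)^2$ and $R(x)=-2x$, so that
$\cX=\{0\}$. Assumption \ref{a:1} holds when $\Phi$ is the identity and the
positive eigenvalues are the wanted ones. Take $x^0=\frac12$, $\tau_k=\frac12$,
$U^0=[e_1,e_2]$ and $[a_k,b_k]=[-\frac72,-\frac12]$. The computed gradient is
$\frac52-\frac12=2$, and the filter preserves $\rng(U^0)$. Hence $x^k=\frac12$
for all $k$, whatever the degrees. Yet $V^k=e_1$, all the angles vanish,
$\cG_k=2$, and $y^k=\frac14$, so \eqref{eq:exact} holds with $\nu=\frac12$.
\end{example}

\section{Conclusion}\label{sec:concl}
The linear convergence of PFPG with a constant degree reduces to the contraction
of one number, which combines the distance to the solution set with the error of
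the warm start. The exact step gains enough to offset the motion it causes in
the eigenspace. Every other term is proportional to the angle left after
filtering, and a fixed degree makes that angle a small fraction of the
warm-start error.

\end{document}
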